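# Sharp Limits for Isotone Estimates of Finite-Stage Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Value iteration obtains the value function $V^N$ of an $N$-stage dynamic program by $N$ applications of the optimal reward operator $U$. Hinderer [11] asked what can be said about $V^N$ after only $k<N$ applications. He applied $U$ to the first value functions, and also to *auxiliary functions*, such as a solution of the infinite-stage model. He then determined best estimates within several explicit families. This leaves open how much could be gained by a better choice of the auxiliary functions, or by a better use of them.

We admit $k$ arbitrary auxiliary functions. They may be chosen with complete knowledge of the program, and nothing is charged for finding them. We call an estimate *isotone* if it follows from their images under $U$, the isotonicity of $U$, and the rule $U(v+c)=Uv+\beta c$ for constants $c$. The estimates for $V^N$ in Sections 4 and 5 of [11] are all of this kind.

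Let $\omega_\beta(N,k)$ be the least width that isotone estimates can guarantee for finite programs in which $V^1-V^0$ has span at most one. Put

$$\delta:=|1-\beta|,\qquad \rho:=\Big(\frac{(N+1)(N-k)}{k+1}\Big)^{1/2}. \tag{1.1}$$

Our results are as follows.

(i) For every discount factor $\beta>0$ and all $1\le k<N$,

$$\frac14\,\frac{\beta^N\rho}{1+\delta\rho}\le\omega_\beta(N,k)\le 11\,\frac{\beta^N\rho}{1+\delta\rho}. \tag{1.2}$$

If $\delta\rho\ge1$, no isotone estimate improves the worst-case width of Hinderer's estimates by more than a factor 8.

(ii) For $\beta=1$ we find the exact constant. If $k\to\infty$ and $N/k\to\infty$, then

$$\omega_1(N,k)\sim\sqrt{2/\pi}\;\frac{N}{\sqrt k}. \tag{1.3}$$

Extrapolation from $V^k$ has worst-case width $N-k$. The value (1.3) is attained by a classical device, a chain of infinite-stage models which replaces $N$ by a sum of geometric random variables. Our main result is that no other auxiliary functions give a smaller constant.

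(iii) For $\beta=1$ the barrier can be passed by using the convexity of $U$. Among all *upper* estimates which are based on $k$ auxiliary functions and are valid for dynamic programs, the best worst-case error has order $N/k$. For *lower* estimates of this wider kind we only show that the order lies between $N/k$ and $N/\sqrt k$.

Section 2 fixes the model and Section 3 reviews earlier work. The upper bounds in (1.2) and (1.3) are proved in Section 4. Section 5 derives both lower bounds from one example, which has $N+1$ states and a single action. Section 6 treats (iii), and Section 7 gives numerical values.

## 2. The Mathematical Model

A *dynamic program* consists of a finite state space $S$, finite nonempty action sets $D(s)$, a transition law $q$, a reward function $r$, a discount factor $\beta\in(0,\infty)$ and a terminal reward $V^0$. Its value functions are $V^n=U^nV^0$, where

$$Uv(s):=\max_{a\in D(s)}\Big[r(s,a)+\beta\sum_{s'}q(s,a,s')v(s')\Big].$$

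A decision function which attains this maximum at all states is a *maximizer* of $v$. We write $\|v\|$ for the sup-norm and $\operatorname{sp}v:=\sup v-\inf v$. For integers $n$ of either sign we put

$$\sigma(n):=\frac{1-\beta^n}{1-\beta}\quad(\beta\ne1),\qquad \sigma(n):=n\quad(\beta=1).$$

Thus $\sigma(n+1)=1+\beta\sigma(n)=\sigma(n)+\beta^n$. Throughout we assume $1\le k<N$, so that $\rho>1$.

Let $\mathfrak I$ be the set of isotone operators $T$ on $\mathbb R^S$ with $T(v+c)=Tv+\beta c$. These are exactly the operators which satisfy

$$\beta\inf(v-w)\le Tv-Tw\le\beta\sup(v-w); \tag{2.1}$$

cf. [11, Lemma 4.4]. Let $\mathfrak D\subset\mathfrak I$ be the set of operators of dynamic programs with state space $S$ and discount factor $\beta$.

Given auxiliary functions $w_1,\dots,w_k\in\mathbb R^S$, we call $T$ *compatible* if $Tw_j=Uw_j$ for all $j$. An estimate $u_1\le V^N\le u_2$ is an *isotone estimate* based on these functions if

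$$u_1\le T^NV^0\le u_2 \tag{2.2}$$

for every compatible $T\in\mathfrak I$. It is a *general estimate* if (2.2) holds for every compatible $T\in\mathfrak D$. Its *width* is $\|u_2-u_1\|$. One-sided estimates are defined in the same way. Estimates which inspect $q$ directly, e.g. through ergodic coefficients, are not considered here.

**Lemma 2.1.** *Put*

$$\underline Uv:=\max_j\,[Uw_j+\beta\inf(v-w_j)],\qquad \overline Uv:=\min_j\,[Uw_j+\beta\sup(v-w_j)].$$

*Then $\underline U^NV^0\le V^N\le\overline U^NV^0$ is the best isotone estimate based on $w_1,\dots,w_k$.*

*Proof.* Both operators belong to $\mathfrak I$. By (2.1) they are compatible, and every compatible $T\in\mathfrak I$ satisfies $\underline U\le T\le\overline U$. By isotonicity the same order holds for the iterates. ∎

This is McShane's extension argument [17]. Both extremal operators belong to finite two-person zero-sum stochastic games. Hence the isotone estimates are precisely those which remain valid for such games.

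We define

$$\omega_\beta(N,k):=\sup\ \inf_{w_1,\dots,w_k}\|\overline U^NV^0-\underline U^NV^0\|,$$

where the supremum is over all dynamic programs with discount factor $\beta$ and $\operatorname{sp}(V^1-V^0)\le1$.

## 3. A Short Review of Known Results

(i) Extending work of Porteus [19], Hinderer [11, (4.13)] proved

$$\beta\sigma(N-k)\inf(V^k-V^{k-1})\le V^N-V^k\le\beta\sigma(N-k)\sup(V^k-V^{k-1}). \tag{3.1}$$

This is an isotone estimate based on $V^0,\dots,V^{k-1}$. For a fixed point $w$ of $U$ he proved [11, (5.10)]

$$\beta^N\inf(V^0-w)\le V^N-w\le\beta^N\sup(V^0-w), \tag{3.2}$$

an isotone estimate based on $w$ alone.

Assume $\operatorname{sp}(V^1-V^0)\le1$. By (2.1), the width of (3.1) is at most $\beta^k+\dots+\beta^{N-1}$. For $\beta<1$ we have $\operatorname{sp}(V^0-w)\le1/\delta$. Thus for every $\beta\neq1$ one of the two estimates has width at most $\beta^N/\delta$. Refinements and extensions are due to Hübner [12] and Waldmann [21].

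(ii) Approximation by $k$ successive resolvents, with error of order $k^{-1/2}$, goes back to Crandall and Liggett [5] and Kobayashi [13]. In stochastic control it appears as randomization of the horizon; see Carr [4] and Bouchard, El Karoui and Touzi [3]. Related inequalities for games are given by Vigeral [20]. Section 4 adapts these ideas, and we claim no novelty for its method. Sharpness of the rates of particular formulas is also known; cf. Gomilko and Tomilov [9]. Such results do not exclude better formulas.

(iii) Goyal and Grand-Clément [10] and Lee and Ryu [16] obtained lower bounds for accelerated value iteration from examples with one action. These bounds concern the infinite-stage problem, and they confine the iterates to the span of earlier ones. No such condition is imposed here.

(iv) The iteration of $\underline U$ is a max-plus basis method in the sense of Fleming and McEneaney [7] and Akian, Gaubert and Lakhoua [1]. Gaubert, McEneaney and Qu [8] bounded from below the error of approximating one function by quadratic basis functions. Our bounds hold for arbitrary basis functions and concern the error accumulated over $N$ stages.

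## 4. Estimates for $V^N$ Which Use a Chain of Infinite-Stage Models

Choose $\lambda\in[0,1)$ with $\lambda\beta<1$. Put $\lambda_1:=0$ and $\lambda_j:=\lambda$ for $j\ge2$. Starting from $v_0:=V^0$, define $v_j$ and $w_j$ by

$$v_j=Uw_j,\qquad w_j=(1-\lambda_j)v_{j-1}+\lambda_jv_j,\qquad 1\le j\le k. \tag{4.1}$$

This is the optimality equation of an infinite-stage model with discount factor $\lambda_j\beta$, so it has a unique solution. In particular $w_1=V^0$ and $v_1=V^1$.

Let $G_1,G_2,\dots$ be independent, with $P(G_j=n)=(1-\lambda_j)\lambda_j^{n-1}$ for $n\ge1$. Put $\Gamma_j:=G_1+\dots+G_j$ and $\Gamma_0:=0$. Finally put

$$\alpha_1:=\inf(V^1-V^0),\qquad\alpha_2:=\sup(V^1-V^0),\qquad\Psi(z):=\max(\alpha_1z,\alpha_2z).$$

**Theorem 4.1.** *With $Z:=\sigma(\Gamma_k)-\sigma(N)$, the estimate*

$$-\mathbb E\Psi(Z)\le V^N-v_k\le\mathbb E\Psi(-Z) \tag{4.2}$$

*is an isotone estimate based on $w_1,\dots,w_k$. Its width is $\mathbb E|Z|\cdot\operatorname{sp}(V^1-V^0)$.*

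*Proof.* Let $T\in\mathfrak I$ be compatible, and put

$$d(j,n):=\sup(v_j-T^nV^0),\qquad b(j,n):=\mathbb E\Psi(\sigma(\Gamma_j)-\sigma(n)).$$

For $j,n\ge1$, (2.1) and (4.1) give

$$d(j,n)\le\beta[(1-\lambda_j)d(j-1,n-1)+\lambda_jd(j,n-1)].$$

The law of $\Gamma_j-1$ is the mixture of the laws of $\Gamma_{j-1}$ and $\Gamma_j$ with weights $1-\lambda_j$ and $\lambda_j$. Hence $b$ satisfies this relation with equality.

Since $TV^0=V^1$, we have $d(0,n)\le-\alpha_1\sigma(n)=b(0,n)$. Moreover,

$$d(j,0)\le\alpha_2+d(j,1)\le\alpha_2+\beta[(1-\lambda_j)d(j-1,0)+\lambda_jd(j,0)].$$

For $b(j,0)=\alpha_2\mathbb E\sigma(\Gamma_j)$ the two outer terms are equal. As $\lambda_j\beta<1$, induction on $j$ gives $d(j,0)\le b(j,0)$. Induction on $n$ then gives $d\le b$, which proves the first inequality.

The second follows in the same way with all differences reversed. Finally, $\Psi(z)+\Psi(-z)=(\alpha_2-\alpha_1)|z|$. ∎

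**Theorem 4.2.** (i) *For $k\ge2$,*

$$\omega_1(N,k)\le\Big(\frac{(N-1)(N-k)}{k-1}\Big)^{1/2}. \tag{4.3}$$

*If $k\to\infty$ and $N/k\to\infty$, then $\omega_1(N,k)\le(\sqrt{2/\pi}+o(1))N/\sqrt k$.*

(ii) *The upper bound in* (1.2) *holds for every $\beta>0$.*

*Proof.* For $k\ge2$ put $m:=(N-1)/(k-1)$. Then

$$(k-1)m(m-1)=(N-1)(N-k)/(k-1)\le3\rho^2,\qquad m\le3\rho. \tag{4.4}$$

(i) Take $\lambda=1-1/m$. Then $\Gamma_k$ has mean $N$ and variance $(k-1)m(m-1)$, which proves (4.3). The variables $G_j/m$, $j\ge2$, have bounded third moments, and their variance tends to one as $m\to\infty$. The central limit theorem and uniform integrability give $\mathbb E|\Gamma_k-N|\sim\sqrt{2/\pi}\,N/\sqrt k$.

(ii) If $\delta\rho\ge1/10$, the bound $\beta^N/\delta$ of Section 3 suffices. Assume $\delta\rho<1/10$, so that $|\log\beta|\le10\delta/9$. It is enough to attain width $3\beta^N\rho$.

For $k=1$ we have $N-1\le\sqrt2\rho$, and (3.1) has width at most $\beta^N(N-1)e^{(N-1)|\log\beta|}\le3\beta^N\rho$. For $k\ge2$ and $\beta=1$ we use (4.3) and (4.4).

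In the remaining case define $\lambda\in(0,1)$ and $\kappa$ by

$$1-\lambda=\frac{\beta^{-1}-1}{\beta^{-m}-1},\qquad\kappa:=(1-\beta^m)(1-\beta^{m-1}).$$

By (4.4), $m|\log\beta|\le1/3$. Hence

$$0\le(k-1)\kappa\le(k-1)m(m-1)(10\delta/9)^2e^{2/3}\le7.5\,\delta^2\rho^2\le0.075.$$

The function $(1-\lambda z)/((1-\lambda)z)$ equals $\beta^{-m}$ at $z=\beta$ and $\beta^{-2m}(1-\kappa)$ at $z=\beta^2$. Both values are positive. So $\lambda\beta<1$ and $\lambda\beta^2<1$, and at these two points the function equals $1/\mathbb Ez^{G_2}$.

Consequently $Y:=\beta^{\Gamma_k-N}$ has mean one and variance $(1-\kappa)^{-(k-1)}-1\le9\delta^2\rho^2$. Therefore $\mathbb E|Z|=\beta^N\mathbb E|Y-1|/\delta\le3\beta^N\rho$. ∎

*Remark.* Let $f_j$ be a maximizer of $w_j$. Restricting each $D(s)$ to $\{f_1(s),\dots,f_k(s)\}$ gives a compatible program. Its optimal $N$-stage policy therefore loses, from every initial state, at most the width of (4.2).

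## 5. Lower Bounds for Isotone Estimates

**A.** Our example is an annuity. The state $x\in\{0,\dots,N\}$ is the number of outstanding payments. There is one action, $V^0\equiv0$, and

$$Uv(x)=1+\beta v(x-1)\quad(x\ge1),\qquad Uv(0)=\beta v(0). \tag{5.1}$$

Thus $V^t(x)=\sigma(\min(t,x))$ and $\operatorname{sp}(V^1-V^0)=1$. Fix arbitrary $w_1,\dots,w_k$, and put

$$L_t:=\underline U^tV^0,\qquad E:=\beta^{-N}(V^N(N)-L_N(N)).$$

By Lemma 2.1, every isotone lower estimate based on these functions has error at least $\beta^NE$ at the state $N$.

For $0\le t<N$ put $c_j(t):=\inf(L_t-w_j)$ and $M_t:=\max_j(w_j+c_j(t))$. Then

$$M_t\le L_t\le V^t,\qquad L_{t+1}=\max_jU(w_j+c_j(t))\le UM_t. \tag{5.2}$$

We measure the distance of $M_t$ from the functions $(1-g)\sigma(t)+g\sigma(\cdot)$, $0\le g\le1$, which touch $V^t$ from above at $x=t$. Put

$$D^j_g(t,x):=\beta^{-t}[(1-g)\sigma(t)+g\sigma(x)-w_j(x)-c_j(t)],$$

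$$D_g:=\min_jD_g^j,\qquad e_t(g):=\min_xD_g(t,x).$$

From (5.1) and (5.2) we get

$$D_g\ge0,\qquad D_g(t,(x-1)^+)\le D_g(t+1,x),\qquad D_g(N-1,N-1)\le E. \tag{5.3}$$

The functions $e_t$ are therefore concave and piecewise linear, and

$$0\le e_0\le e_1\le\dots\le e_{N-1}\le E. \tag{5.4}$$

With $a_j(g):=\max_x[w_j(x)-g\sigma(x)]$ they can be written as

$$\beta^te_t(g)=(1-g)\sigma(t)-\max_j[a_j(g)+c_j(t)]. \tag{5.5}$$

For all but finitely many $g$, each $a_j(g)$ is attained at a unique state $x_j(g)$. This state does not depend on $t$.

**Theorem 5.1.** *In example* (5.1), *for every $\beta>0$ and every choice of $k$ auxiliary functions,*

$$E\ge\frac{\rho}{4(1+\delta\rho)}.$$

*In particular, the lower bound in* (1.2) *holds.*

*Proof.* Otherwise choose $H$ with $E<H<\rho/(4(1+\delta\rho))$. Then $4\delta H<1$. Define on $[0,1]$

$$z_{-1}:=0,\qquad z_N(g):=H\min(4g,1,4-4g),\qquad z_t:=\min(e_t,z_N)\quad(0\le t<N).$$

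These functions are concave, increase with $t$, and vanish at $0$ and $1$. Integration by parts gives $\int z_t'(z_{t+1}'-z_t')\ge0$. Hence

$$\int(z_{t+1}'-z_t')^2\le\int(z_{t+1}')^2-\int(z_t')^2,$$

and summation yields

$$\sum_{t=-1}^{N-1}\int_0^1(z'_{t+1}-z'_t)^2\,dg\le\int_0^1(z_N')^2\,dg=8H^2. \tag{5.6}$$

Now fix $g\in(1/4,3/4)$ outside a finite exceptional set. Near $g$ we have $z_t=e_t$ for $0\le t<N$. By (5.5),

$$z_t'(g)=\beta^{-t}(\sigma(\xi_t)-\sigma(t))=\sigma(\xi_t-t),$$

where $\xi_t$ is one of $x_1(g),\dots,x_k(g)$. The formula extends to $t=-1$ and $t=N$ with $\xi_{-1}:=-1$ and $\xi_N:=N$.

By concavity, $|z_t'(g)|\le4H$. The integers $n$ with $|\sigma(n)|\le4H$ form an interval, on which

$$\sigma(n+1)-\sigma(n)=1-(1-\beta)\sigma(n)\ge1-4\delta H.$$

It follows that

$$|z_{t+1}'(g)-z_t'(g)|\ge(1-4\delta H)\,|\xi_{t+1}-\xi_t-1|.$$

The running maximum of $(\xi_t)$ passes from $-1$ to $N$ in at most $k+1$ jumps. Each jump is at most the corresponding increment of $(\xi_t)$. By the Cauchy–Schwarz inequality,

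$$\sum_{t=-1}^{N-1}(\xi_{t+1}-\xi_t-1)^2=\sum_{t=-1}^{N-1}(\xi_{t+1}-\xi_t)^2-(N+1)\ge\frac{(N+1)^2}{k+1}-(N+1)=\rho^2.$$

Thus (5.6) gives $8H^2\ge\frac12(1-4\delta H)^2\rho^2$, contrary to the choice of $H$. ∎

*Remark 1.* For $\beta\ne1$, the guarantee $\beta^N/\delta$ of (3.1) or (3.2) exceeds $\omega_\beta(N,k)$ by at most the factor $4+4/(\delta\rho)$.

*Remark 2.* The theorem covers adaptive procedures which make $k$ steps, each an application of $U$ or the solution of an equation of type (4.1). Every compatible operator returns the same answers to such a procedure. Reversing the sign of the reward gives the same bound for isotone upper estimates.

**B.** For the rest of this section let $\beta=1$.

**Theorem 5.2.** *Let $k\to\infty$ and $N/k\to\infty$. In example* (5.1), *for every choice of the auxiliary functions,*

$$\liminf E\sqrt k/N\ge\sqrt{2/\pi}.$$

*Together with Theorem* 4.2 *this proves* (1.3).

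The proof rests on two lemmas. The first says that an auxiliary function is useful only during a short period. The second bounds the growth of $e_t$ during a period in terms of the number of functions useful in it.

Fix $\varepsilon\in(0,1/6)$. Call $j$ *useful at time $t$* if $D_g^j(t,x)\le E$ for some $x$ and some $g\in[\varepsilon,1-\varepsilon]$. We shall use the following elementary fact.

(F) A nonnegative concave function on $[0,1]$ which is at most $E$ at some point of $[\varepsilon,1-\varepsilon]$ is at most $E/\varepsilon$ everywhere. On $[\varepsilon,1-\varepsilon]$ it has Lipschitz constant at most $E/\varepsilon^2$.

Also, since $M_t(x)\le\min(t,x)$,

$$D_g(t,x)\ge\varepsilon|t-x|\qquad\text{for }g\in[\varepsilon,1-\varepsilon]. \tag{5.7}$$

**Lemma 5.3.** *If $j$ is useful at times $t$ and $t'$, then $|t-t'|\le2E/\varepsilon$.*

*Proof.* By (F), the function $g\mapsto\min_xD_g^j(t,x)=(1-g)t-a_j(g)-c_j(t)$ takes values in $[0,E/\varepsilon]$. So does the corresponding function for $t'$. Their difference is affine on $[0,1]$ with slope $t'-t$. ∎

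**Lemma 5.4.** *Let $\varphi$ be a smooth probability density with support in $[2\varepsilon,1-2\varepsilon]$. Let $0<h<\varepsilon$ and $E/\varepsilon<t_-<t_+<N$. Assume that at most $n$ indices are useful at some time in $[t_-,t_+]$. Then $\Delta:=e_{t_+}-e_{t_-}$ satisfies*

$$\int\varphi\Delta\ge2h\Big(t_+-t_--k-\frac E\varepsilon\Big)+\frac{nh^2}2\Big[\int\varphi''e_{t_+}-\int|\varphi''|\Delta-ChE\Big], \tag{5.8}$$

*where $C$ depends only on $\varphi$ and $\varepsilon$.*

*Proof.* (a) Put $b_j(g):=\max_{t_-\le t\le t_+}[c_j(t)-(1-g)t]$ and

$$F_j(g):=-a_j(g)-b_j(g)=\min_{t_-\le t\le t_+}\min_xD_g^j(t,x)\ge e_{t_-}(g).$$

The functions $a_j,b_j$ are convex and piecewise linear. Fix $g$ in the support of $\varphi$ at which all of them are differentiable. Then $F_j(g)$ is attained at a unique point $Q_j=(t_j,x_j)$, and $a_j'(g)=-x_j$, $b_j'(g)=t_j$. Put

$$R_j(g):=[a_j(g-h)-a_j(g)+ha_j'(g)]+[b_j(g+h)-b_j(g)-hb_j'(g)]\ge0.$$

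For $P=(t,x)$ with $t_-\le t\le t_+$ write $|P|:=t+x$. The inequalities

$$w_j(x)\le a_j(g-h)+(g-h)x,\qquad c_j(t)\le b_j(g+h)+(1-g-h)t$$

yield

$$D_g^j(P)-F_j(g)\ge h(|P|-|Q_j|)-R_j(g). \tag{5.9}$$

(b) We construct a chain of points from time $t_+$ to time $t_-$. Let $P_0$ have time coordinate $t_+$ and satisfy $D_g(P_0)=e_{t_+}(g)$. Given $P_{\nu-1}$, choose $j_\nu$ with $D_g^{j_\nu}(P_{\nu-1})=D_g(P_{\nu-1})$. If $t_{j_\nu}=t_-$, stop. Otherwise put $P_\nu:=Q_{j_\nu}-(1,1)$. Inductively,

$$D_g(P_\nu)\le D_g(Q_{j_\nu})\le F_{j_\nu}(g)\le D_g(P_{\nu-1})\le e_{t_+}(g)\le E. \tag{5.10}$$

Here (5.7) and $t_->E/\varepsilon$ give $x_{j_\nu}\ge1$. So $P_\nu$ is defined, and the first inequality follows from (5.3).

By (5.10), $F_{j_{\nu+1}}(g)\le F_{j_\nu}(g)$. In case of equality, uniqueness of the minimum point gives $Q_{j_{\nu+1}}=P_\nu$, so that $t_{j_{\nu+1}}<t_{j_\nu}$. Hence no index is repeated, and the construction stops after $l\le k$ steps. Again by (5.10),

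$$\Delta(g)\ge D_g(P_0)-F_{j_l}(g)\ge\sum_{\nu=1}^l[D_g(P_{\nu-1})-F_{j_\nu}(g)].$$

By (5.7),

$$\sum_{\nu=1}^l(|P_{\nu-1}|-|Q_{j_\nu}|)=|P_0|-|Q_{j_l}|-2(l-1)\ge2(t_+-t_--k-E/\varepsilon).$$

Let $A_j$ be the set of points in the support of $\varphi$ at which $F_j\le e_{t_+}$. At most $n$ of these sets are nonempty, and $g\in A_{j_\nu}$ for all $\nu$. Summing (5.9) along the chain, we obtain

$$\Delta(g)\ge2h(t_+-t_--k-E/\varepsilon)-\sum_j1_{A_j}(g)R_j(g). \tag{5.11}$$

(c) Let $A_j\ne\emptyset$, and put $\tilde F_j:=\min(F_j,\ e_{t_+}+3hE/\varepsilon^2)$. This function is concave, and

$$|\tilde F_j-e_{t_+}|\le\Delta+3hE/\varepsilon^2.$$

We have $E>0$ by Theorem 5.1. So (F) shows that $\tilde F_j=F_j$ near every point within distance $h$ of $A_j$. Regarding second derivatives as measures, we have

$$R_j(g)=\int_{g-h}^g(h-|g-\gamma|)\,a_j''(d\gamma)+\int_g^{g+h}(h-|g-\gamma|)\,b_j''(d\gamma).$$

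Since $a_j''+b_j''=-F_j''$, Fubini's theorem gives

$$\int_{A_j}\varphi R_j\le\frac{h^2}2\int_{(\varepsilon,1-\varepsilon)}(\varphi(\gamma)+h\|\varphi'\|)\,(-\tilde F_j'')(d\gamma).$$

The measure on the right has mass at most $2E/\varepsilon^2$, and the integral of $\varphi$ against it equals $-\int\varphi''\tilde F_j$. Hence

$$\int_{A_j}\varphi R_j\le\frac{h^2}2\Big[-\int\varphi''e_{t_+}+\int|\varphi''|\Delta+ChE\Big].$$

The bracket is nonnegative because $e_{t_+}$ is concave. Integration of (5.11) against $\varphi$ now proves (5.8). ∎

*Proof of Theorem 5.2.* (a) Passing to a subsequence, assume $E\sqrt k/N\to E_*<\infty$. Consider the functions $(\sqrt k/N)\,e_{\lfloor yN\rfloor}(g)$ on $(0,1)^2$. They are uniformly bounded, nondecreasing in $y$ and concave in $g$. By Helly's theorem for rational $g$, and local equicontinuity in $g$, a subsequence converges pointwise. The limit $u(y,g)$ has the same properties, and $0\le u\le E_*$.

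For each $j$ let $\tau_j$ be a time at which $j$ is useful, or $0$ if there is none. Along a further subsequence, the empirical distribution of $\tau_1/N,\dots,\tau_k/N$ converges weakly to a probability measure $\mu$ on $[0,1]$.

Let $0<y_-<y<1$ and $\Lambda>0$. Apply Lemma 5.4 with $t_-=\lfloor y_-N\rfloor$, $t_+=\lfloor yN\rfloor$ and $h=\Lambda/\sqrt k$. Since $E/N\to0$, Lemma 5.3 allows us to take $n$ with $\limsup n/k\le\mu([y_-,y])$. Multiply (5.8) by $\sqrt k/N$ and use $k/N\to0$. With $\Delta:=u(y,\cdot)-u(y_-,\cdot)$ we get

$$\int\varphi\Delta\ge2\Lambda(y-y_-)+\frac{\Lambda^2}2\mu([y_-,y])\Big[\int\varphi''u(y,\cdot)-\int|\varphi''|\Delta\Big].$$

For almost every $y$, the monotone function $\int u(\cdot,g)\,dg$ is continuous at $y$, and $\mu([y_-,y])/(y-y_-)$ has a finite limit $m(y)$ as $y_-\uparrow y$. Moreover $\int_0^1m\le1$. At each such $y$ we have, for all $\varphi$ and $\Lambda$ as above,

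$$\liminf_{y_-\uparrow y}\frac{1}{y-y_-}\int\varphi\Delta\ge2\Lambda+\frac{\Lambda^2}2m(y)\int\varphi''u(y,\cdot). \tag{5.12}$$

(b) Let $\Phi$ be the standard normal distribution function, and put $I:=\Phi'\circ\Phi^{-1}$. Then $I(g)=I(1-g)$, $I''=-1/I$ and $I(1/2)=(2\pi)^{-1/2}$. (This comparison function is familiar from Mertens and Zamir [18] and Bobkov [2].)

Let $\chi$ be a smooth probability density with support in $[-\varepsilon,\varepsilon]$. For $3\varepsilon<g<1-3\varepsilon$ put

$$\bar u(y,g):=\varepsilon+\int\chi(g-\gamma)u(y,\gamma)\,d\gamma,\qquad B(g):=I(g)-I(3\varepsilon),$$

and define

$$\psi(y):=\min_g\bar u(y,g)/B(g).$$

The minimum is attained, since $\bar u\ge\varepsilon$ and $B$ vanishes at both ends. The function $\psi$ is positive and nondecreasing.

Take $y$ at which (5.12) holds and $\psi$ has a finite derivative. Let $g$ be a minimum point. Then $\bar u_{gg}(y,g)\ge\psi(y)B''(g)=-\psi(y)/I(g)$, and

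$$\psi(y)-\psi(y_-)\ge\frac{\bar u(y,g)-\bar u(y_-,g)}{B(g)}\ge\frac{\bar u(y,g)-\bar u(y_-,g)}{I(g)}.$$

Use (5.12) with $\varphi=\chi(g-\cdot)$ and $\Lambda=zI(g)$. This gives

$$\psi'(y)\ge2z-\tfrac12z^2m(y)\psi(y)\qquad\text{for all }z>0.$$

Hence $m(y)>0$, and maximizing over $z$ gives $(\psi^2)'(y)\ge4/m(y)$. This holds for almost every $y$. Since $\psi^2$ is nondecreasing,

$$\Big(\frac{E_*+\varepsilon}{B(1/2)}\Big)^2\ge\psi(1-)^2\ge4\int_0^1\frac{dy}{m(y)}\ge4.$$

Letting $\varepsilon\to0$ we obtain $E_*\ge2I(1/2)=\sqrt{2/\pi}$. ∎

## 6. Estimates for $V^N$ Which Use Convexity

Every operator in $\mathfrak D$ is convex in each coordinate. Averages of value functions over time therefore satisfy the recursion of value iteration as an inequality. Krylov [15] used the corresponding fact for Bellman equations. We combine it with an exact quadrature rule.

**Theorem 6.1.** *Let $\beta=1$, and consider programs with $\operatorname{sp}(V^1-V^0)\le1$.*

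(i) *For every such program, $k$ suitable auxiliary functions give a general upper estimate with error at most $18N/k$.*

(ii) *If one decision function is a maximizer of each of $V^0,\dots,V^N$, then $k+1$ suitable auxiliary functions give a general estimate of width at most $27N/k$.*

(iii) *There is such a program, with deterministic transitions, for which every general upper estimate and every general lower estimate based on $k$ auxiliary functions has error at least $N/(4k)$ in the sup-norm.*

*Proof.* (i) After subtracting a constant from the operators, we may assume $0\le V^{n+1}-V^n\le1$ for all $n$. Let $\langle n\rangle$ be the distance from $n$ to $2N\mathbb Z$, and put $X^n:=V^{\langle n\rangle}$. Put $\iota(n):=0$ if $n$ is congruent modulo $2N$ to one of $0,\dots,N-1$, and $\iota(n):=1$ otherwise. Then

$$X^{n+1}\le UX^n\le X^{n+1}+2\iota(n). \tag{6.1}$$

Put $d:=\lfloor(k-1)/2\rfloor$. Let $K$ be the Fejér–Korovkin kernel of degree $d$ and period $2N$ (cf. [6], [14]). It is an even nonnegative trigonometric polynomial with

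$$\int_0^{2N}K(z)\,dz=1,\qquad\int_0^{2N}K(z)\cos\frac{\pi z}N\,dz=\cos\frac\pi{d+2}.$$

Let $Q:=K*K$ be the periodic convolution. Sums over $n$ will extend over one period. With $z_j:=2Nj/k$ put

$$w_j:=\sum_nK(z_j-n)X^n,\qquad\theta_j(t):=\frac{2N}kK(t-z_j).$$

The equidistant quadrature rule with $l$ nodes is exact for trigonometric polynomials of degree less than $l$. Since $2d<k<N$, the weights $K(z_j-n)$ and $Q(n)$ sum to one over $n$, the $\theta_j(t)$ sum to one over $j$, and

$$\sum_j\theta_j(t)K(z_j-n)=Q(t-n).$$

Hence

$$Y^t:=\sum_j\theta_j(t)w_j=\sum_nQ(n)X^{t+n}.$$

Put $\eta:=\sum_nQ(n)\langle n\rangle$. Then $\|Y^t-X^t\|\le\eta$. From $\langle n\rangle\le N|\sin(\pi n/2N)|$ we get

$$\eta^2\le\frac{N^2}2\sum_nQ(n)\Big(1-\cos\frac{\pi n}N\Big)=\frac{N^2}2\sin^2\frac\pi{d+2},$$

so that $\eta\le4.5N/k$.

Let $T\in\mathfrak D$ be compatible. Convexity of $T$ and $U$, together with (6.1), gives

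$$TY^t\le\sum_j\theta_j(t)Uw_j\le\sum_nQ(n)UX^{t+n}\le Y^{t+1}+2\sum_nQ(n)\iota(t+n). \tag{6.2}$$

Since $\sum_{t=0}^{N-1}\iota(t+n)=\langle n\rangle$, we conclude

$$T^NV^0\le T^NY^0+\eta\le Y^N+3\eta\le V^N+4\eta.$$

(ii) Now $U$ is affine on the convex hull of $V^0,\dots,V^N$. Add the auxiliary function $\bar w:=k^{-1}\sum_jw_j$. For compatible $T\in\mathfrak D$, the difference $T-U$ is convex on the convex hull of the $w_j$. It vanishes at each $w_j$ and at $\bar w$, hence on the whole hull.

The first two inequalities in (6.2) thus become equalities, and (6.1) gives $TY^t\ge Y^{t+1}$. Therefore $T^NV^0\ge V^N-2\eta$, and the width is at most $6\eta$.

(iii) Put $l:=\lfloor(N-1)/k\rfloor\ge N/(2k)$, $J_*:=\{0,\dots,k\}$ and $J_i:=J_*\setminus\{i\}$. For each of these $k+2$ sets $J$, adjoin states $(J,n)$, $0\le n<N$, to example (5.1).

From $(J,n)$ with $n>0$ the system moves to $(J,n-1)$ with reward zero. At $(J,0)$ one chooses $i\in J$, pays $il/2$, and moves to the annuity state $il$. Put $V^0(J,n):=\max_{i\in J}(-il/2)$. Then $V^1-V^0$ takes only the values 0 and 1, and

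$$V^N(J,N-1-t)=\tfrac12t-\tfrac12\min_{i\in J}|t-il|,\qquad0\le t<N.$$

Given $w_1,\dots,w_k$, select for each $w_j$ a maximizing action at $(J_*,0)$. Some action $i$ is never selected. Interchanging the action sets at $(J_*,0)$ and $(J_i,0)$ then gives a compatible program. For $t=il$ the interchange raises the value at $(J_i,N-1-t)$ by $l/2$, and lowers the value at $(J_*,N-1-t)$ by $l/2$. ∎

*Remark.* The auxiliary functions in (i) and (ii) are formed from $V^0,\dots,V^N$. These parts show what $k$ applications of $U$ can certify; they do not give a cheap way of finding the functions. Part (ii) applies to example (5.1), so the restriction to isotone estimates in Section 5 is essential. For general lower estimates in arbitrary programs, we have not closed the gap between part (iii) and (4.3).

## 7. Numerical Example

Table 1 concerns example (5.1) with $\beta=1$ and $N=1000$. It lists errors of isotone lower estimates at the state $N$. Upper bounds are rounded up and lower bounds are rounded down.

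**Table 1**

| $k$ | Estimate (3.1), exact | Estimate (4.2), at most | Any isotone estimate, at least |
|---|---|---|---|
| 5 | 995 | 498.5 | 101.8 |
| 10 | 990 | 331.5 | 75.0 |
| 100 | 900 | 95.3 | 23.6 |
| 500 | 500 | 31.7 | 7.9 |

The computations in [11] also use $\beta=0.98$ and $\beta=1.1$. For $N=1000$ and $k=10$, Theorem 5.1 gives the lower bounds $10.7\beta^N$ and $2.4\beta^N$, respectively. Estimates (3.2) and (3.1) guarantee $50\beta^N$ and $10\beta^N$.

For the worst case over programs we draw two conclusions.

(a) For $\beta=1$ and large $k$ with $k/N$ small, the chain (4.1) improves on extrapolation by a factor of order $\sqrt k$. No isotone estimate is asymptotically better.

(b) For the two other discount factors, with $N=1000$, no isotone estimate based on ten auxiliary functions improves on Hinderer's by a factor of five.
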